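\documentclass{article}

\usepackage{amsthm,amssymb,amsmath}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\normop}[1]{\norm{#1}_{\mathrm{op}}}
\newcommand{\sch}[2]{\norm{#1}_{\mathrm{S},#2}}
\newcommand{\sstar}{\Sigma^\star}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\fR}{\mathfrak{R}}
\newcommand{\hfR}{\widehat{\mathfrak{R}}}
\newcommand{\fL}{\mathfrak{L}}
\newcommand{\hfL}{\widehat{\mathfrak{L}}}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\mH}{\mathbf{H}}
\newcommand{\mR}{\mathbf{R}}
\newcommand{\ve}{\mathbf{e}}
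\newcommand{\vg}{\mathbf{g}}
\newcommand{\azero}{\boldsymbol{\alpha}}
\newcommand{\ainf}{\boldsymbol{\beta}}

\title{Elementary Proofs of Generalization Bounds\\ for Weighted Automata}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Balle and Mohri proved generalization bounds for weighted automata under a norm constraint on the weights, on the computed function, or on its Hankel matrix. Their proof uses covering numbers, a matrix Bernstein inequality, and Dudley's chaining. We prove all of these bounds without the three tools, using instead an average over a convex body, a count of pairings, and a sum of variances. Each argument takes a few lines and is given in full. Every resulting bound is at least as strong as the original, constants included.
\end{abstract}

\section{Introduction}

A weighted finite automaton (WFA) assigns a real number to a string by multiplying one matrix per symbol. The model includes deterministic and probabilistic automata, and it is the hypothesis class of spectral learning algorithms \cite{HKZ,BM12}. Since real data seldom come from an automaton, one wants guarantees that hold for every distribution and every learning algorithm.

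Balle and Mohri \cite{BM} obtained such guarantees by bounding the Rademacher complexity of three families: the class $\cA_{n,p,r}$ of automata with bounded weights, the class $\cR_{p,r}$ of rational functions with bounded norm, and the class $\cH_{p,r}$ of rational functions whose Hankel matrix has bounded Schatten norm. Their main result is the list of eight generalization bounds in \cite[Theorems~19 and~20]{BM}.\footnote{See also the conference and journal papers \cite{BM15,BM18}. Statement numbers and our comments refer to the arXiv text of October 2016.}

In this paper, we give a short proof of all eight, and of the Rademacher complexity bounds behind them. We keep the framework of \cite{BM} and replace each of the three steps where it calls on an outside estimate.
\begin{enumerate}
\item For $\cA_{n,p,r}$, we replace the covering argument by averaging over a shrunken copy of the class. The bound for $r=1$ then involves the mean length of the strings instead of the maximum length.
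\item For $\cH_{1,r}$, we replace the matrix Bernstein inequality by a one-paragraph count of pairings. The leading constant drops from about $6.2$ to $\sqrt2$, and an additive term disappears.
\item For the distribution-dependent bounds, we replace symmetrization, VC-dimension and chaining by the variance of a binomial variable. The $O(\cdot)$ terms become explicit.
\end{enumerate}
Beyond elementary probability and linear algebra, the proof of the eight bounds quotes one result. This is the textbook passage from Rademacher complexity to generalization, which holds for any function class and is quoted in \cite{BM} as well.

\paragraph{Related Work.}
The classes, the sample parameters, the reductions by duality and the idea of splitting strings at random all come from \cite{BM}. So does the argument of Section~\ref{sec:R}, which was already short and is included for completeness. The Hankel bound was recently restated by Mohri \cite[Theorem~29]{Mohri26}, again by way of matrix concentration. Trace-norm balls are treated similarly in matrix completion \cite{FS}.

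The deepest step concerns the norm of a matrix with random signs. Apart from a small gain inside the logarithm, our estimate of this norm is a special case of the known bound for matrix Rademacher series \cite[Theorem~4.1.1]{Tropp15}. Quoting that bound would shorten \cite{BM}, but its proof there rests on Lieb's concavity theorem. Other proofs of such bounds use the Golden--Thompson inequality \cite{Oliveira}, a trace form of the inequality of arithmetic and geometric means \cite{Tropp16}, or creation and annihilation operators \cite{BKNPW}. We use the classical moment method. Summing over pairings is the idea of Buchholz's proof of the noncommutative Khintchine inequality \cite{Buchholz}. Counting walks step by step by a maximum degree appears in Bandeira and van Handel \cite[Lemma~2.5]{BvH}, who go on to compare with a Gaussian matrix. For the matrix arising here, the two ideas together suffice, with no operator inequality or Gaussian comparison.

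The shrunken copy of a convex body is borrowed from the analysis of universal portfolios by Blum and Kalai \cite{BK}; see also \cite{HAK}. Our use of it is a change of measure of PAC-Bayesian type \cite{McAllester}. The variance computation is the usual one for estimating a discrete distribution in the $\ell_2$ and $\ell_\infty$ norms (see e.g.\ \cite{Waggoner}).

Sections~\ref{sec:prelim} and~\ref{sec:classes} fix the notation and define the classes. Sections~\ref{sec:A}, \ref{sec:R} and~\ref{sec:H} bound their complexity on a fixed sample, and Section~\ref{sec:dist} averages over the sample. Section~\ref{sec:bounds} states the generalization bounds and compares them with the originals.

\section{Preliminaries}\label{sec:prelim}

\subsection{Weighted Automata and Hankel Matrices}

We write $\sstar$ for the set of strings over an alphabet $\Sigma$ with $k$ symbols, $|x|$ for the length of $x$, and $\epsilon$ for the empty string. An $n$-state WFA $A=\langle\azero,\ainf,\{\mA_a\}_{a\in\Sigma}\rangle$ consists of vectors $\azero,\ainf\in\R^n$ and matrices $\mA_a\in\R^{n\times n}$. We regard it as a point of $\R^d$, where $d=n(kn+2)$. It computes the function
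\begin{equation}\label{eq:f}
f_A(a_1\cdots a_h)=\azero^\top\mA_{a_1}\cdots\mA_{a_h}\ainf \enspace,
\end{equation}
and functions of this form are called \emph{rational}. The \emph{Hankel matrix} of $f$ has entries $\mH_f(u,v)=f(uv)$ for $u,v\in\sstar$. By \eqref{eq:f}, it has finite rank when $f$ is rational.

Throughout, $p,q\in[1,\infty]$ satisfy $1/p+1/q=1$, and $\ve_x$ is the indicator vector of $x\in\sstar$. The Schatten norm $\sch{\cdot}{p}$ of a bounded finite-rank operator is the $\ell_p$ norm of its singular values. For $p=2$ it equals the $\ell_2$ norm of the entries, and for $p=\infty$ it is the operator norm $\normop{\cdot}$.

\subsection{Learning Scenario}

The learner receives $m\ge1$ independent examples $(x_i,z_i)$ from a distribution $D$ on $\sstar\times\R$. We use $S$ both for this sample and for its strings $(x_1,\dots,x_m)$. The loss is a measurable function $\ell\colon\R\times\R\to[0,M]$ that is $\mu$-Lipschitz in its first argument. Put $\fL_D(f)=\E[\ell(f(x),z)]$ and $\hfL_S(f)=\frac1m\sum_i\ell(f(x_i),z_i)$. With independent uniform signs $\sigma_1,\dots,\sigma_m$, the Rademacher complexities of a class $\cF$ are
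\[
\hfR_S(\cF)=\frac1m\E_\sigma\Big[\sup_{f\in\cF}\sum_{i=1}^m\sigma_if(x_i)\Big]
\qquad\text{and}\qquad
\fR_m(\cF)=\E_S\big[\hfR_S(\cF)\big] \enspace.
\]

\begin{theorem}[{\cite[Theorem~3.3 and Lemma~5.7]{MRT}}]\label{thm:std}
For any class $\cF$ of functions $\sstar\to\R$ and any $\delta\in(0,1)$, each of the following holds with probability at least $1-\delta$ for all $f\in\cF$ at once:
\begin{align*}
\fL_D(f)&\le\hfL_S(f)+2\mu\,\fR_m(\cF)+M\sqrt{\log(1/\delta)/(2m)} \enspace,\\
\fL_D(f)&\le\hfL_S(f)+2\mu\,\hfR_S(\cF)+3M\sqrt{\log(2/\delta)/(2m)} \enspace.
\end{align*}
\end{theorem}

We will bound complexities with the two scalar facts that underlie Massart's lemma \cite{Massart}. First, for real numbers $c_i$,
\begin{equation}\label{eq:cosh}
\E\big[e^{t\sum_i\sigma_ic_i}\big]=\prod_i\cosh(tc_i)\le e^{t^2\sum_ic_i^2/2} \enspace.
\end{equation}
Second, for a bounded random variable $Y$ and constants $N\ge1$ and $\nu>0$,
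\begin{equation}\label{eq:mgf}
\E[e^{tY}]\le Ne^{t^2\nu/2}\ \text{ for all }t>0
\quad\Longrightarrow\quad
\E[Y]\le\sqrt{2\nu\log N} \enspace.
\end{equation}
Indeed, Jensen's inequality gives $\E[Y]\le(\log N)/t+t\nu/2$, and we take the infimum over $t$.

\section{Classes of Rational Functions}\label{sec:classes}

Fix $r>0$. We recall the three classes of \cite{BM}, each with the sample parameter that governs it.

\paragraph{The class $\cA_{n,p,r}$.}
This is the closed ball of radius $r$ in $\R^d$ for the norm
\[
\norm{A}_{p,q}=\max\big\{\norm{\azero}_p,\ \norm{\ainf}_q,\ \max_a\norm{\mA_a}_q\big\} \enspace,
\]
where matrices carry the norm induced by $\ell_q$. As a hypothesis, $A$ stands for $f_A$. Let $L_S=\max_i|x_i|$ and $L_m=\E[L_S]$. We also use the mean lengths $\bar L_S=\frac1m\sum_i|x_i|\le L_S$ and $\bar L=\E[|x_1|]\le L_m$.

\paragraph{The class $\cR_{p,r}$.}
This consists of the rational functions whose norm in $\ell_p(\sstar)$ is at most $r$. Let $C_S$ be the largest number of times that one string occurs in $S$, and let $C_m=\E[C_S]$.

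\paragraph{The class $\cH_{p,r}$.}
This consists of the rational $f$ for which $\mH_f$ is bounded on $\ell_2(\sstar)$ and $\sch{\mH_f}{p}\le r$. A \emph{split} of $S$ is a choice of factorizations $x_i=u_iv_i$, one for each index $i$. Its \emph{width} is
\[
\max_{w\in\sstar}\max\big\{|\{i\colon u_i=w\}|,\ |\{i\colon v_i=w\}|\big\} \enspace,
\]
which lies between $1$ and $m$. Let $W_S$ be the least width of a split of $S$, and let $W_m=\E[W_S]$.

\section{Rademacher Complexity of $\cA_{n,p,r}$}\label{sec:A}

We state a bound for every radius, deduce the forms that appear in \cite{BM}, and then give the proof.

\begin{theorem}\label{thm:A}
Let $b_i=r^{|x_i|+2}$. For every sample $S$ and every $\tau\in(0,1]$,
\[
\hfR_S(\cA_{n,p,r})\le\frac{\tau}{m}\sum_{i=1}^m(|x_i|+2)\,b_i+\frac1m\sqrt{2d\log(1/\tau)\sum_{i=1}^mb_i^2} \enspace.
\]
\end{theorem}

\begin{corollary}\label{cor:A}
For every sample $S$,
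\begin{equation}\label{eq:A1}
\hfR_S(\cA_{n,p,1})\le\sqrt{\frac{2d\log m}{m}}+\frac{\bar L_S+2}{m} \enspace.
\end{equation}
Moreover, if $r\ge1$ and $b=r^{L_S+2}$, then for every $\eta>0$,
\begin{equation}\label{eq:Ar}
\hfR_S(\cA_{n,p,r})\le\eta+b\sqrt{\frac{2d\log\big(2r+b(L_S+2)/\eta\big)}{m}} \enspace.
\end{equation}
\end{corollary}
\begin{proof}
For \eqref{eq:A1}, take $\tau=1/m$. For \eqref{eq:Ar}, take $1/\tau=2r+b(L_S+2)/\eta$ and use $b_i\le b$.
\end{proof}

Inequality \eqref{eq:Ar} is \cite[Theorem~2]{BM}. The condition $r\ge1$ is not stated there, but it cannot be dropped. Take $n=k=1$, $r=1/2$ and $S=(\epsilon,a^L)$ with $L\ge1$. The two automata $\langle\pm\frac12,\frac12,0\rangle$ show that the left side is at least $1/8$. For $\eta=b$ the right side is $2^{-L-2}(1+\sqrt{3\log(L+3)})$, which tends to $0$. The generalization bounds use only $r=1$ and are unaffected.\footnote{The covering estimate in \cite[Lemma~4]{BM} also needs a correction. It would cover the unit disc by $(2+1/\rho)^2$ discs of radius $\rho$, whereas asymptotically $(2\pi/\sqrt{27})\rho^{-2}>1.2\rho^{-2}$ are needed \cite{Kershner}. With the usual estimate $(1+2/\rho)^d$, the same argument gives $\log(2m+1)$ where \cite[Corollary~3]{BM} has $\log(m+2)$. Inequality \eqref{eq:A1} shows that this corollary is true as stated.}

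\subsection{Proof of Theorem~\ref{thm:A}}

The unit ball $K=\cA_{n,p,1}$ is a symmetric convex body in $\R^d$. Let $B$ be uniformly distributed on $K$, so that $\E[B]=0$. For $A\in K$, put $A_\tau=(1-\tau)A+\tau B$.

\begin{lemma}\label{lem:avg}
For all $A\in K$ and $x\in\sstar$, we have $|f_A(x)|\le1$ and $\big|f_A(x)-\E_B[f_{A_\tau}(x)]\big|\le\tau(|x|+2)$.
\end{lemma}
\begin{proof}
The product \eqref{eq:f} has $|x|+2$ positions. For a set $J$ of positions, let $P_J$ be the product that takes its factors from $B$ on $J$ and from $A$ elsewhere. Then $P_\emptyset=f_A(x)$, and $|P_J|\le1$ by H\"older's inequality. If $|J|=1$, then $P_J$ is linear in $B$ and has mean zero. Checking the cases $|J|=0$, $|J|=1$ and $|J|\ge2$, we get
\[
\big|f_A(x)-\E_B[P_J]\big|\le|J| \enspace.
\]
Now let $J$ contain each position independently with probability $\tau$. Multiplying out gives $f_{A_\tau}(x)=\E_J[P_J]$, and $\E[|J|]=\tau(|x|+2)$.
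\end{proof}

Put $Z(A)=\sum_i\sigma_ib_if_A(x_i)$ and $\Delta=\tau\sum_i(|x_i|+2)b_i$. Since $f_{rA}(x_i)=b_if_A(x_i)$, we have $m\hfR_S(\cA_{n,p,r})=\E_\sigma[\sup_KZ]$. The automaton $A_\tau$ is uniform on $(1-\tau)A+\tau K$, a subset of $K$ with a fraction $\tau^d$ of its volume. So Lemma~\ref{lem:avg} and Jensen's inequality give, for $t>0$,
\[
e^{t(Z(A)-\Delta)}\le\E_B\big[e^{tZ(A_\tau)}\big]\le\tau^{-d}\,\E_B\big[e^{tZ(B)}\big] \enspace.
\]
The right side does not depend on $A$. Take the supremum over $A$, average over the signs, and apply \eqref{eq:cosh} for each fixed $B$:
\[
\E_\sigma\big[e^{t(\sup_KZ-\Delta)}\big]\le\tau^{-d}\,e^{t^2\sum_ib_i^2/2} \enspace.
\]
The theorem follows from \eqref{eq:mgf}. \qed

\section{Rademacher Complexity of $\cR_{p,r}$}\label{sec:R}

This section follows \cite{BM} and serves as the scalar model for the next one. Let $\vg=\sum_i\sigma_i\ve_{x_i}$.

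\begin{theorem}\label{thm:R}
For every sample $S$, we have $\hfR_S(\cR_{p,r})=\frac rm\E[\norm{\vg}_q]$. Moreover,
\[
\hfR_S(\cR_{2,r})\le\frac r{\sqrt m}
\qquad\text{and}\qquad
\hfR_S(\cR_{1,r})\le\frac rm\sqrt{2C_S\log(2m)} \enspace.
\]
\end{theorem}
\begin{proof}
For $\norm{f}_p\le r$ we have $\sum_i\sigma_if(x_i)=\langle f,\vg\rangle\le r\norm{\vg}_q$. Equality is attained by a function of finite support, and such functions are rational. The case $p=2$ follows from $\E[\norm{\vg}_2^2]=m$. For $p=1$, sum over the distinct strings $x$ of $S$ and apply \eqref{eq:cosh}:
\[
\E\big[e^{t\norm{\vg}_\infty}\big]\le\sum_x\E\big[e^{t\vg(x)}+e^{-t\vg(x)}\big]\le2m\,e^{t^2C_S/2} \enspace.
\]
Then use \eqref{eq:mgf}.
\end{proof}

\section{Rademacher Complexity of $\cH_{p,r}$}\label{sec:H}

Fix a split $x_i=u_iv_i$ of $S$, let $W$ be its width, and let $\mR=\sum_i\sigma_i\ve_{u_i}\ve_{v_i}^\top$. This matrix vanishes outside a fixed finite block.

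\begin{theorem}\label{thm:H}
For every sample $S$ and every split, we have $\hfR_S(\cH_{p,r})\le\frac rm\E[\sch{\mR}{q}]$. Moreover,
\[
\hfR_S(\cH_{2,r})\le\frac r{\sqrt m}
\qquad\text{and}\qquad
\hfR_S(\cH_{1,r})\le\frac rm\sqrt{2W_S\log(2m/W_S)} \enspace.
\]
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:H}}

Both explicit bounds come from the following count.

\begin{lemma}\label{lem:count}
For every integer $j\ge1$,
\[
\E\big[\Tr\big((\mR\mR^\top)^j\big)\big]\le\frac{(2j)!}{2^jj!}\;m\,W^{j-1} \enspace.
\]
\end{lemma}
\begin{proof}
The trace is the sum of $\sigma_{i_1}\cdots\sigma_{i_{2j}}$ over the sequences of indices that satisfy
\[
v_{i_1}=v_{i_2},\quad u_{i_2}=u_{i_3},\quad\dots,\quad v_{i_{2j-1}}=v_{i_{2j}},\quad u_{i_{2j}}=u_{i_1} \enspace.
\]
A term has mean $1$ if its $2j$ positions can be paired so that paired positions hold the same index, and mean $0$ otherwise. Fix one of the $(2j)!/(2^jj!)$ pairings and choose the indices from left to right. The first index has $m$ choices. Each of the other $j-1$ positions that open a pair has at most $W$ choices, because the preceding index prescribes its prefix or its suffix. At a position that closes a pair, the index is already determined.
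\end{proof}

For $f\in\cH_{p,r}$, H\"older's inequality for Schatten norms gives
\[
\sum_i\sigma_if(x_i)=\sum_{u,v}\mH_f(u,v)\,\mR(u,v)\le\sch{\mH_f}{p}\,\sch{\mR}{q}\le r\,\sch{\mR}{q} \enspace,
\]
which is the first claim. We use only two cases of this below, and both are immediate. For $p=2$ it is the Cauchy--Schwarz inequality. For $p=1$, the singular value decomposition $\mH_f=\sum_ls_l\mathbf{y}_l\mathbf{z}_l^\top$ turns the sum into $\sum_ls_l\,\mathbf{y}_l^\top\mR\mathbf{z}_l\le r\normop{\mR}$.

Lemma~\ref{lem:count} with $j=1$ says that $\E[\sch{\mR}{2}^2]\le m$, which settles $p=2$. For $p=1$, use $e^y\le2\cosh y$ and $\normop{\mR}^{2j}\le\Tr((\mR\mR^\top)^j)$, and bound the term $j=0$ by $1\le m/W$:
\[
\E\big[e^{t\normop{\mR}}\big]
\le2\sum_{j\ge0}\frac{t^{2j}}{(2j)!}\E\big[\normop{\mR}^{2j}\big]
\le\frac{2m}W\sum_{j\ge0}\frac{(t^2W/2)^j}{j!}
=\frac{2m}W\,e^{t^2W/2} \enspace.
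\]
By \eqref{eq:mgf}, $\E[\normop{\mR}]\le\sqrt{2W\log(2m/W)}$. It remains to choose a split with $W=W_S$. \qed

\section{Distribution-Dependent Rademacher Complexity Bounds}\label{sec:dist}

To average the bounds for $p=1$ over the sample, we need to control $C_m$ and $W_m$. The relevant parameters from \cite{BM} are $D_{\max}=\max_x\P_D[x]$ and
\[
D^\vee_{\max}=\sup_{w\in\sstar}\max\bigg\{\sum_{v\in\sstar}\frac{\P_D[wv]}{|wv|+1},\ \sum_{u\in\sstar}\frac{\P_D[uw]}{|uw|+1}\bigg\} \enspace.
\]

\begin{lemma}\label{lem:var}
We have $C_m\le mD_{\max}+\sqrt m$ and $W_m\le mD^\vee_{\max}+\sqrt{2m}$.
\end{lemma}
\begin{proof}
Let $(N_w)$ be countably many binomial variables, not necessarily independent, with $\E[N_w]\le\lambda$ and $\sum_wN_w=T$ for constants $\lambda$ and $T$. Since $\Var[N_w]\le\E[N_w]$,
\[
\E\big[\max_wN_w\big]\le\lambda+\E\bigg[\Big(\sum_w(N_w-\E[N_w])^2\Big)^{1/2}\bigg]\le\lambda+\Big(\sum_w\Var[N_w]\Big)^{1/2}\le\lambda+\sqrt T \enspace.
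\]
For $C_m$, apply this to the counts $|\{i\colon x_i=w\}|$, with $\lambda=mD_{\max}$ and $T=m$. For $W_m$, cut each $x_i$ independently and uniformly at one of its $|x_i|+1$ cut points. The counts $|\{i\colon u_i=w\}|$ and $|\{i\colon v_i=w\}|$ are binomial with means at most $mD^\vee_{\max}$. Together they sum to $2m$, and the largest of them is at least $W_S$.
\end{proof}

\begin{corollary}\label{cor:dist}
For all $m\ge1$ and $r>0$,
\begin{align*}
\fR_m(\cR_{1,r})&\le\frac r{\sqrt m}\sqrt{2\big(D_{\max}+\sqrt{1/m}\big)\log(2m)} \enspace,\\
\fR_m(\cH_{1,r})&\le\frac r{\sqrt m}\sqrt{2\big(D^\vee_{\max}+\sqrt{2/m}\big)\log(2m)} \enspace.
\end{align*}
\end{corollary}
\begin{proof}
Take expectations in Theorems~\ref{thm:R} and~\ref{thm:H}, using $\log(2m/W_S)\le\log(2m)$, the concavity of the square root, and Lemma~\ref{lem:var}.
\end{proof}

\section{Learning Bounds}\label{sec:bounds}

We can now state the main result. In both theorems $D$ is arbitrary, the loss is $M$-bounded and $\mu$-Lipschitz as in Section~\ref{sec:prelim}, and $n\ge1$, $p\in[1,\infty]$, $r>0$ and $\delta\in(0,1)$ are fixed.

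\begin{theorem}\label{thm:main1}
In each of the five cases below, with probability at least $1-\delta$, every $f\in\cF$ satisfies
\[
\fL_D(f)\le\hfL_S(f)+2\mu\Gamma+M\sqrt{\frac{\log(1/\delta)}{2m}} \enspace.
\]
\begin{enumerate}
\item $\cF=\cA_{n,p,1}$ and $\displaystyle\Gamma=\sqrt{\frac{2n(kn+2)\log m}m}+\frac{\bar L+2}m$.
\item $\cF=\cR_{2,r}$ and $\Gamma=r/\sqrt m$.
\item $\cF=\cR_{1,r}$ and $\displaystyle\Gamma=\frac r{\sqrt m}\sqrt{2\big(D_{\max}+\sqrt{1/m}\big)\log(2m)}$.
\item $\cF=\cH_{2,r}$ and $\Gamma=r/\sqrt m$.
\item $\cF=\cH_{1,r}$ and $\displaystyle\Gamma=\frac r{\sqrt m}\sqrt{2\big(D^\vee_{\max}+\sqrt{2/m}\big)\log(2m)}$.
\end{enumerate}
\end{theorem}
\begin{proof}
In each case $\fR_m(\cF)\le\Gamma$. Case~1 is the expectation of \eqref{eq:A1}, cases~2 and~4 follow from Theorems~\ref{thm:R} and~\ref{thm:H}, and cases~3 and~5 are Corollary~\ref{cor:dist}. Apply the first inequality of Theorem~\ref{thm:std}.
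\end{proof}

\begin{theorem}\label{thm:main2}
In each of the three cases below, with probability at least $1-\delta$, every $f\in\cF$ satisfies
\[
\fL_D(f)\le\hfL_S(f)+2\mu\Gamma_S+3M\sqrt{\frac{\log(2/\delta)}{2m}} \enspace.
\]
\begin{enumerate}
\item $\cF=\cA_{n,p,1}$ and $\displaystyle\Gamma_S=\sqrt{\frac{2n(kn+2)\log m}m}+\frac{\bar L_S+2}m$.
\item $\cF=\cR_{1,r}$ and $\displaystyle\Gamma_S=\frac rm\sqrt{2C_S\log(2m)}$.
\item $\cF=\cH_{1,r}$ and $\displaystyle\Gamma_S=\frac rm\sqrt{2W_S\log(2m/W_S)}$.
\end{enumerate}
\end{theorem}
\begin{proof}
We have $\hfR_S(\cF)\le\Gamma_S$ by \eqref{eq:A1}, Theorem~\ref{thm:R} and Theorem~\ref{thm:H}, respectively. Apply the second inequality of Theorem~\ref{thm:std}.
\end{proof}

These statements imply \cite[Theorems~19 and~20]{BM} item by item.
\begin{itemize}
\item For $\cA_{n,p,1}$, the original bounds have $\log(m+2)$, $L_m$ and $L_S$ where ours have $\log m$, $\bar L$ and $\bar L_S$.
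\item For $\cR_{2,r}$, $\cH_{2,r}$ and $\cR_{1,r}$, the bounds agree, with $\sqrt{1/m}$ in place of $O(\sqrt{1/m})$.
\item For $\cH_{1,r}$, the original bounds have the factor $\sqrt2+4/\sqrt{\log2}$ where ours have $\sqrt2$, the logarithm $\log(2m+1)$, and $O(\sqrt{1/m})$ in place of $\sqrt{2/m}$. Their $\Gamma$ and $\Gamma_S$ also contain the extra term $\big(\frac23+\frac8{3\log2}\big)\frac{r\log(2m+1)}m$.
\end{itemize}

\section{Conclusion}

The generalization bounds of Balle and Mohri rest on three simple features of the problem. The value of an automaton is linear in each factor of its defining product, so a centered perturbation has little effect on average. Each example contributes a single entry to $\mR$, so the moments of $\mR$ can be bounded by counting. The collision counts sum to $m$ or $2m$, so their variances sum to at most that much. We did not aim for optimal rates. In particular, the results of \cite{BvH} suggest that the logarithmic factor for $\cH_{1,r}$ can be reduced further when few strings repeat, at the price of a longer proof.

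\begin{thebibliography}{99}

\bibitem{BM12}
B.~Balle and M.~Mohri.
Spectral learning of general weighted automata via constrained matrix completion.
In \emph{NIPS}, 2012.

\bibitem{BM15}
B.~Balle and M.~Mohri.
On the Rademacher complexity of weighted automata.
In \emph{ALT}, 2015.

\bibitem{BM}
B.~Balle and M.~Mohri.
Generalization bounds for weighted automata.
arXiv:1610.07883, 2016.

\bibitem{BM18}
B.~Balle and M.~Mohri.
Generalization bounds for learning weighted automata.
\emph{Theoretical Computer Science}, 716, 2018.

\bibitem{BKNPW}
A.~S. Bandeira, D.~Kunisky, P.~Nizi\'c-Nikolac, L.~Pesenti, and R.~Wang.
Matrix concentration and equivalent operators on Fock spaces.
arXiv:2610.01982, 2026.

\bibitem{BvH}
A.~S. Bandeira and R.~van Handel.
Sharp nonasymptotic bounds on the norm of random matrices with independent entries.
\emph{Annals of Probability}, 44(4), 2016.

\bibitem{BK}
A.~Blum and A.~Kalai.
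Universal portfolios with and without transaction costs.
\emph{Machine Learning}, 35, 1999.

\bibitem{Buchholz}
A.~Buchholz.
Operator Khintchine inequality in non-commutative probability.
\emph{Mathematische Annalen}, 319, 2001.

\bibitem{FS}
R.~Foygel and N.~Srebro.
Concentration-based guarantees for low-rank matrix reconstruction.
In \emph{COLT}, 2011. arXiv:1102.3923.

\bibitem{HAK}
E.~Hazan, A.~Agarwal, and S.~Kale.
Logarithmic regret algorithms for online convex optimization.
\emph{Machine Learning}, 69, 2007.

\bibitem{HKZ}
D.~Hsu, S.~M. Kakade, and T.~Zhang.
A spectral algorithm for learning hidden Markov models.
In \emph{COLT}, 2009.

\bibitem{Kershner}
R.~Kershner.
The number of circles covering a set.
\emph{American Journal of Mathematics}, 61, 1939.

\bibitem{Massart}
P.~Massart.
Some applications of concentration inequalities to statistics.
\emph{Annales de la Facult\'e des Sciences de Toulouse}, 2000.

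\bibitem{McAllester}
D.~A. McAllester.
Some PAC-Bayesian theorems.
\emph{Machine Learning}, 37, 1999.

\bibitem{Mohri26}
M.~Mohri.
Rational transductors.
arXiv:2602.07599, 2026.

\bibitem{MRT}
M.~Mohri, A.~Rostamizadeh, and A.~Talwalkar.
\emph{Foundations of Machine Learning}.
MIT Press, second edition, 2018.

\bibitem{Oliveira}
R.~I. Oliveira.
Sums of random Hermitian matrices and an inequality by Rudelson.
\emph{Electronic Communications in Probability}, 15, 2010.

\bibitem{Tropp15}
J.~A. Tropp.
An introduction to matrix concentration inequalities.
\emph{Foundations and Trends in Machine Learning}, 8(1--2), 2015.

\bibitem{Tropp16}
J.~A. Tropp.
The expected norm of a sum of independent random matrices: an elementary approach.
arXiv:1506.04711, 2015.

\bibitem{Waggoner}
B.~Waggoner.
$\ell_p$ testing and learning of discrete distributions.
In \emph{ITCS}, 2015. arXiv:1412.2314.

\end{thebibliography}

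\end{document}
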